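# Rewarding Strong Attitudes: One Seed Set for Every Convex Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attitude model of Fu et al., the attitude of an individual is the number of times a cascade exposes that individual to a message. Their main theorem finds $k$ seeds whose expected total attitude is within $1-1/e-\epsilon$ of the optimum. We strengthen this guarantee. Suppose that an individual with attitude $t$ is worth $\varphi(t)$, for an unknown convex function $\varphi$. We find a single seed set that attains an explicit ratio $\rho(\varphi)-\epsilon$ for all such $\varphi$ at once, and we prove that exceeding $\rho(\varphi)$ is NP-hard for each of them. Total attitude is the linear case; the other objectives are in general not submodular. For fixed accuracy and confidence, the algorithm takes nearly linear time at every budget above a constant. We also show that the guarantee claimed by Fu et al. for actionable attitude is false. In its place, our seed set achieves $(1-1/e-\epsilon)\mathrm{OPT}-(1/e+\epsilon)n$ on a network with $n$ nodes, and the additive constant $1/e$ is optimal.

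## I. Introduction

A person who hears a message from five acquaintances is usually more committed to it than a person who hears it once. Classical influence maximization [13] counts the two people equally. Fu, Padmanabhan, Kumar, Basu, Dorius and Pavan [11] distinguish them by defining a node's *attitude* as its number of exposures. They prove that the expected total attitude $\sigma_{\mathtt{Att}}$ is monotone and submodular, and they give a $(1-1/e-\epsilon)$-approximation for maximizing it [11, Theorem 9].

Total attitude still gives the same value to five people exposed once and to one person exposed five times. A campaign that needs committed supporters prefers the latter. Such a preference is described by a convex *response* $\varphi$, with objective
$$\sigma_\varphi(S)=\sum_v\mathbb E\,\varphi(\mathtt{Att}_v(S)).$$
This raises two difficulties. The objective need not be submodular, and the campaign rarely knows $\varphi$.

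Our first contribution resolves both. For a convex response, put $s_\varphi=\lim_{t\to\infty}\varphi(t)/t$ and
$$\rho(\varphi)=\min\left\{\frac{\varphi(1)}{s_\varphi},\ \inf_{j:\,\varphi(j)>0}\frac{\mathbb E\,\varphi(\mathrm{Bin}(j,1-1/e))}{\varphi(j)}\right\}.\tag{1}$$
We compute one seed set that is a $(\rho(\varphi)-\epsilon)$-approximation for **every** convex response simultaneously (Theorem 3). No efficient algorithm exceeds $\rho(\varphi)$, even when it knows $\varphi$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Corollary 1).

For $\varphi(t)=t$ this is the guarantee of [11]. For other responses, that guarantee implies only the ratio $(1-1/e)\varphi(1)/s_\varphi$. For example, let $\sigma$ denote ordinary influence, and discount each first exposure by $\lambda\in[0,1]$. The objective becomes $\sigma_{\mathtt{Att}}-\lambda\sigma$, and the ratios compare as follows.

| $\lambda$ | 0 | 1/4 | 1/2 | 3/4 |
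|---|---|---|---|---|
| Implied by a $(1-1/e)$-approximation of $\sigma_{\mathtt{Att}}$ | 0.632 | 0.474 | 0.316 | 0.158 |
| This paper (optimal, one seed set) | 0.632 | 0.599 | 0.500 | 0.250 |

Our second contribution concerns the endpoint $\lambda=1$, which Fu et al. call *actionable attitude*. They claim the guarantee $(1-1/e)\mathrm{OPT}-(k-1)\Delta$, where $\Delta$ is the expected maximum degree. We give a counterexample, and we show that every guarantee of this form is NP-hard to achieve (Theorems 4 and 5). We then prove that our algorithm achieves $(1-1/e-\epsilon)\mathrm{OPT}-(1/e+\epsilon)n$, with the best possible additive constant (Theorem 6).

With failure probability $\delta$, the expected running time is $(m+n)\log^2n\cdot\mathrm{poly}(1/(\epsilon\delta))$ whenever $k\ge\mathrm{poly}(1/(\epsilon\delta))$. Smaller budgets are handled by exhaustive search. The improvement lies in what the seed set guarantees: the ratio for total attitude alone cannot be raised, and our dependence on $\epsilon$ and $\delta$ is worse than that of [11].

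## II. Related Work

Kempe, Kleinberg and Tardos [13] obtained the ratio $1-1/e-\epsilon$ for influence maximization. Feige's theorem on maximum coverage [8] shows that it is optimal. Borgs et al. [3] introduced reverse sampling, which Fu et al. [11] adapted to attitude. Seddighin [16] and Zhang [17] recently obtained nearly linear time for influence maximization at every budget. We use Zhang's method of stopping reverse searches at a few degree-weighted random seeds, which builds on Guo et al. [12]. Each of these approximation results concerns one submodular objective.

Barman, Fawzi and Fermé [2], extending Dudycz et al. [7], found tight ratios for coverage with concave, sublinear rewards. Those objectives are also submodular. Cao et al. [5] optimize a surrogate for outcomes that depend on exposure counts. Bai and Bilmes [1] treat the sum of a submodular and a supermodular function, whereas actionable attitude is neither. The best earlier ratio we know for convex responses comes from sandwiching [14] the objective between $\varphi(1)\sigma_{\mathtt{Att}}$ and $s_\varphi\sigma_{\mathtt{Att}}$. This gives the first row of the table.

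Our algorithm is a non-oblivious local search. Its weight function is a continuous version of that of Filmus and Ward [10], cut off once an exposure has received one unit of fractional seed mass. The cutoff is what makes the simultaneous guarantee possible. Our reduction follows the Label Cover approach of [2], [7], [8]. It also hides each question among random ones, an idea of Feige and Kilian [9].

## III. Preliminaries

A network is a simple directed graph $G=(V,E)$ with $n$ nodes, $m$ edges and edge probabilities $p(u,v)$. The budget is $k\le n$. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$ and $t^+=\max\{t,0\}$, and we set
$$a=1-1/e,\qquad c(X)=1-e^{-X}.$$
Arithmetic operations and random draws have unit cost. All constants in $O(\cdot)$ are absolute.

We use three standard inequalities [4].

- **Bernstein.** The average of $N$ independent copies of a $[0,2]$-valued variable with mean $\mu$ differs from $\mu$ by more than $t$ with probability at most $2\exp(-Nt^2/(4\mu+2t))$.
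- **Harris.** Nondecreasing functions of independent variables are nonnegatively correlated.
- **Efron–Stein.** If $Z$ is a function of independent variables, and $Z_i$ is a function of all but the $i$th, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

A *Label Cover* instance is a biregular bipartite graph with sides $\mathcal L,\mathcal R$, together with a map $\pi_{\ell v}:\Sigma_{\mathcal L}\to\Sigma_{\mathcal R}$ on each edge. A labeling satisfies the edge $\ell v$ if $\pi_{\ell v}$ maps the label of $\ell$ to that of $v$.

**Theorem 1** (PCP theorem and parallel repetition [15]; see [8] for regularity). *For every $\zeta>0$ there are fixed alphabets for which it is NP-hard to distinguish satisfiable Label Cover instances from those in which every labeling satisfies at most a $\zeta$ fraction of the edges.*

**Definition 1** (Attitude-IC model [11]). Draw a graph $g\sim G$ by keeping each edge independently with its probability. For a seed set $S$, the attitude $\mathtt{Att}_v(S)$ is the number of edges $(u,v)$ of $g$ with $u$ reachable from $S$, plus one if $v\in S$.

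Thus $\sigma_{\mathtt{Att}}(S)=\sum_v\mathbb E\,\mathtt{Att}_v(S)$ and $\sigma(S)=\sum_v\Pr[\mathtt{Att}_v(S)\ge1]$.

## IV. Modeling the Response to Attitude

**Definition 2** (Response). A response is a nondecreasing function $\varphi:\{0,1,2,\dots\}\to\mathbb R_{\ge0}$ with $\varphi(0)=0$ that is not identically zero. It is *convex* if its increments are nondecreasing. We write
$$\mathrm{OPT}_\varphi=\max_{|S|\le k}\sigma_\varphi(S),\qquad M=\max_{|S|\le k}\sigma_{\mathtt{Att}}(S).$$

Given $g$, a node $v$ has one *exposure* for being seeded and one for each incoming edge of $g$. Each exposure $i$ has a *source set* $T_i$. It is $\{v\}$ for the seeding exposure, and it is the set of nodes that reach $u$ for the edge $(u,v)$. A set $S$ *triggers* $i$ if it meets $T_i$. The attitude of $v$ is its number of triggered exposures.

For a function $F$ on subsets of $V$, put
$$\langle F\rangle=\mathbb E_g\sum_iF(T_i),$$
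where the sum runs over the exposures of all nodes. Let $\mathbf 1_S(T)$ indicate that $T$ meets $S$. Then $\sigma_{\mathtt{Att}}(S)=\langle\mathbf 1_S\rangle$, which is monotone and submodular. Clearly $M\ge k$. Splitting any $S$ into parts of size at most $k$ gives
$$\sigma_{\mathtt{Att}}(S)\le(1+|S|/k)M.\tag{2}$$

### A. Properties of Convex Responses

For an integer $\theta\ge0$, let $H_\theta$ be the objective of the response $(t-\theta)^+$. Then
$$0\le H_\theta(v\mid S)\le\sigma_{\mathtt{Att}}(v\mid S).\tag{3}$$
The increments of a convex response lie between $\varphi(1)$ and $s_\varphi$. If $s_\varphi<\infty$, then
$$\varphi(1)\sigma_{\mathtt{Att}}\le\sigma_\varphi\le s_\varphi\sigma_{\mathtt{Att}},\qquad \sigma_\varphi=\sum_{\theta\ge0}\gamma_\theta H_\theta.\tag{4}$$
Here $\gamma_0=\varphi(1)$, and the other $\gamma_\theta$ are the second differences of $\varphi$. These coefficients are nonnegative and sum to $s_\varphi$.

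The next lemma is a known comparison for positively dependent variables [6]. We include its short proof.

**Lemma 1.** *Let $S$ contain the nodes independently, with arbitrary probabilities. Fix sets $T_1,\dots,T_r$, and let $Y_1,\dots,Y_r$ be independent Bernoulli variables with $\mathbb EY_i\le\Pr[S\cap T_i\ne\emptyset]$. Every convex response satisfies*
$$\mathbb E\,\varphi\Big(\sum_i\mathbf 1_S(T_i)\Big)\ge\mathbb E\,\varphi\Big(\sum_iY_i\Big).$$

*Proof.* Take the $Y_i$ independent of $S$, and substitute them for the indicators one at a time. Let $I$ be the current indicator and $Z$ the sum of the other terms. Then
$$\varphi(Z+I)=\varphi(Z)+I\cdot(\varphi(Z+1)-\varphi(Z)).$$
Both factors in the last term are nonnegative, nondecreasing functions of independent variables. By Harris's inequality, the substitution does not increase the expectation. ∎

### B. Computation by Reverse Sampling

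Let $W=n+\sum_{(u,v)\in E}p(u,v)\le n+m$. A random *reverse reachable (RR) set* $T$ is drawn as follows. For each node $v$, with probability $1/W$ it is $\{v\}$. For each edge $(u,v)$, with probability $p(u,v)/W$ it is the set of nodes that reach $u$ in a fresh $g\sim G$, found by reverse search. That set does not depend on whether $(u,v)$ is present. Hence $\langle F\rangle=W\,\mathbb EF(T)$.

Fix a small $\eta>0$ with $1/\eta$ an integer, and assume $k\ge\eta^{-5}$. Put
$$b=\lceil\eta k\rceil,\qquad \Gamma=\eta^{-12}(m+n)\log n.$$
The following procedure and its cost estimate adapt [17].

**Generate Samples.** Form a set $B$ by $b$ independent draws, choosing $v$ with probability $(1+\mathrm{indeg}(v))/(m+n)$. Generate independent RR sets, aborting a search when it is about to expand a node of $B$. Stop after $\Gamma$ units of work and discard the search in progress.

Let $N$ count the completed and aborted searches. Let $T^1,\dots,T^N$ be the full RR sets that these searches would have produced.

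**Lemma 2.** *Fix a family of $n^{O(k/\eta^2)}$ functions $F:2^V\to[0,2]$, each with $\langle F\rangle\le4M$. With probability $1-O(\eta)$, all of them satisfy*
$$\Big|\frac WN\sum_{j\le N}F(T^j)-\langle F\rangle\Big|\le\eta^4M.$$

*Proof.* Fix a full search order $v_1,v_2,\dots$, and let $q_j$ be the probability that one draw for $B$ lands in $\{v_1,\dots,v_j\}$. Expanding $v_j$ costs $(m+n)(q_j-q_{j-1})$ and happens with probability $(1-q_j)^b$. Moreover,
$$b(q_j-q_{j-1})(1-q_j)^b\le(1-q_{j-1})^b-(1-q_j)^b.$$
Summing over $j$ and averaging over searches bounds the expected expansion cost by
$$\frac{m+n}{b}\Pr[T\cap B\ne\emptyset]\le\frac{(m+n)M}{bW}.$$
The last quantity is at least one, so it also covers the constant overhead of a search.

Let $N_0=\lceil C\eta^{-10}k(W/M)\log n\rceil$ for a large constant $C$. The first $N_0$ searches have expected cost $O(\eta\Gamma)$. By Markov's inequality, $N\ge N_0$ with probability $1-O(\eta)$.

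For a fixed function and a fixed sample count $N'$, Bernstein's inequality bounds the failure probability by $2\exp(-\Omega(N'\eta^8M/W))$. Take a union bound over the family and over $N_0\le N'\le\Gamma$. This suffices because $\Gamma=n^{O(1)}$. ∎

## V. Response Maximization Problem

**Problem 1.** Given $G$ and $k$, find a set of at most $k$ seeds that approximately maximizes $\sigma_\varphi$ for every convex response $\varphi$.

We first determine the limit for an algorithm that has to handle only one response.

**Theorem 2.** *Fix a response $\varphi$, an integer $r\ge1$, a rational $u\in(0,1]$ and $\gamma>0$. It is NP-hard to distinguish*
$$\mathrm{OPT}_\varphi\ge u\varphi(r)\,n'\qquad\text{from}\qquad\mathrm{OPT}_\varphi\le\big(\mathbb E\,\varphi(\mathrm{Bin}(r,c(u)))+\gamma\big)n'.$$
*Here $n'$ is given with the instance, $n'\le n\le(1+\gamma)n'$ and $k\le\gamma n'$. The network is acyclic, its edge probabilities are $1$, and its indegrees are at most $\max\{2,r\}$.*

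*Proof.* We reduce from Theorem 1. Choose a large constant $d$, then large constants $D$ and $\tau$, and finally a small $\zeta$.

*Candidates and tests.* A *candidate* is a pair $(w,\alpha)\in\mathcal L^D\times\Sigma_{\mathcal L}^D$. Set $k=|\mathcal L|^D$.

A *probe* at $v\in\mathcal R$ picks a uniform neighbor $\ell$ of $v$ and a uniform position $o\in[D]$. It forms a tuple $w$ with $w_o=\ell$ and independent uniform entries elsewhere. It *reads* each candidate $(w,\alpha)$ having this tuple as the label $\pi_{\ell v}(\alpha_o)$.

A *test* consists of a uniform $v\in\mathcal R$, independent probes at $v$ indexed by $[r]\times[d]$, and an independent coloring of $\Sigma_{\mathcal R}$. Each label independently receives color $j\in[d]$ with probability $u/d$ for each $j$, and is otherwise uncolored. *Gate* $i$ of the test contains the candidates that, for some $j$, probe $(i,j)$ reads as a label of color $j$. Let $Z(S)$ count the gates that meet a set $S$ of candidates.

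*Completeness.* Given a satisfying labeling, choose for each tuple the candidate that carries its labels. Every probe reads the label of $v$. This label is colored with probability $u$, and then all $r$ gates are met. Thus $\mathbb E\,\varphi(Z(S))=u\varphi(r)$.

*Soundness.* Let $|S|\le k$, and let $t(w)$ count its candidates with tuple $w$. By biregularity, the tuple of each probe of a random test is uniform, so $\mathbb E\,t(w)\le1$. Call the probes of a test *clean* if they all have $t(w)\le\tau$ and no two read a common label from $S$. We claim that
$$\Pr[\text{not clean}]\le rd/\tau+(rd)^2\tau^2\zeta.\tag{5}$$

The first term is Markov's inequality. For the second, consider this experiment: draw a probe at $v$ and, if $1\le t(w)\le\tau$, read a uniform member of $S$ with tuple $w$. Let $\nu_v(\beta)$ be the probability of reading $\beta$. The probability that two given probes both have $t(w)\le\tau$ and read a common label is at most $\tau^2\,\mathbb E_v\sum_\beta\nu_v(\beta)^2$.

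Now label each $v\in\mathcal R$ by an independent run of the experiment. Label each $\ell\in\mathcal L$ by padding it to a random tuple, selecting a candidate in the same way, and taking $\alpha_o$. Use an arbitrary label when an experiment fails. The padding does not depend on $v$, so the expected fraction of satisfied edges is at least $\mathbb E_v\sum_\beta\nu_v(\beta)^2$. This quantity is therefore at most $\zeta$, which proves (5).

Say that probe $(i,j)$ *succeeds* if it reads from $S$ a label of color $j$. Given clean probes, the successes are independent. Each has probability at most
$$f(w)=\min\{1,ut(w)/d\},\qquad\text{where }\mathbb Ef\le u/d.$$

For an $r\times d$ array of independent success probabilities, let $P$ be the expected value of $\varphi$ at the number of rows containing a success. The function $P$ is multilinear, nondecreasing and $\varphi(r)$-Lipschitz in each entry. The probes are independent given $v$. Writing $\bar f(v)=\mathbb E[f(w)\mid v]$, we obtain
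$$\mathbb E\,\varphi(Z(S))\le\mathbb E_vP(\bar f(v),\dots,\bar f(v))+\varphi(r)\Pr[\text{not clean}].$$

The padding makes $\bar f$ nearly constant. For uniform $w$, put $f_o(\ell)=\mathbb E[f(w)\mid w_o=\ell]-\mathbb Ef$. The functions $f_o(w_o)$ are projections of $f$ onto mutually orthogonal subspaces, so $\sum_o\mathbb Ef_o^2\le1$. Also, $\bar f(v)-\mathbb Ef$ is the average of $f_o(\ell)$ over positions $o$ and neighbors $\ell$ of $v$. Jensen's inequality gives $\mathbb E_v(\bar f(v)-\mathbb Ef)^2\le1/D$. Hence
$$\mathbb E\,\varphi(Z(S))\le\mathbb E\,\varphi\big(\mathrm{Bin}(r,1-(1-u/d)^d)\big)+\varphi(r)\Big(\frac{rd}{\sqrt D}+\frac{rd}\tau+(rd)^2\tau^2\zeta\Big).$$
Our choice of constants makes this at most $\mathbb E\,\varphi(\mathrm{Bin}(r,c(u)))+\gamma/2$.

*The network.* Fix a small $\gamma'\le\gamma$. List polynomially many tests, with multiplicities proportional to their probabilities, so that the list has at least $k/\gamma'$ entries.

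Create a node for each candidate. For each nonempty gate of each listed test, create a private directed path with one node per member of the gate, and let each member point to its node. Give each test $Q$ *audience* nodes, and let the last node of each of its paths point to all of them. Let $n'$ count the audience nodes. Choose $Q$, of polynomial size, so that there are at most $\gamma'n'$ other nodes.

If only candidates are seeded, each audience node has attitude $Z(S)$ for its test. This gives completeness. Seeds on other nodes affect at most $k$ tests, whose audience nodes have attitude at most $r+1$. Nodes outside the audience have attitude at most $3$. These two effects add at most $\gamma'(\varphi(r+1)+\varphi(3))n'\le\gamma n'/2$ to the soundness bound. ∎

**Corollary 1.** *For each convex response $\varphi$ and each $\alpha>\rho(\varphi)$, approximating $\mathrm{OPT}_\varphi$ within $\alpha$ is NP-hard. For each response with $\varphi(1)=0$, convex or not, every constant ratio is NP-hard.*

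*Proof.* Take $r$ with $\varphi(r)>0$. At $u=1$, Theorem 2 gives the ratio $\mathbb E\,\varphi(\mathrm{Bin}(r,a))/\varphi(r)$. As $u\to0$, its ratio tends to $r\varphi(1)/\varphi(r)$. This is zero if $\varphi(1)=0$. For convex $\varphi$, it tends to $\varphi(1)/s_\varphi$ as $r\to\infty$. ∎

The second assertion covers an objective proposed in the conclusion of [11]: the number of nodes whose attitude is at least a threshold $\theta\ge2$.

The objective $\sigma_{\mathtt{Att}}-\lambda\sigma$ has response $\varphi_\lambda(t)=(t-\lambda)^+$, for which
$$\mathbb E\,\varphi_\lambda(\mathrm{Bin}(j,a))=a(j-\lambda)-\lambda(e^{-1}-e^{-j}).$$
For $j\ge2$ we have $(e^{-1}-e^{-j})/(e^{-1}-e^{-2})\le j/2\le(j-\lambda)/(2-\lambda)$. The infimum in (1) is thus attained at $j=2$, and
$$\rho(\varphi_\lambda)=\min\Big\{1-\lambda,\ \Big(1-\frac1e\Big)\Big(1-\frac{\lambda}{e(2-\lambda)}\Big)\Big\}.$$

**Greedy maximization of total attitude does not attain this ratio.** Let $k$ be even, and put $U=[k]^k\times[K]$, $Z=|U|$ and $\beta=(1-1/k)^{k/2}$. Create a node for each element of $U$. Add the following nodes, with all edge probabilities $1$:

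- for each ordered pair of distinct elements, a node to which both point;
- for each $i\le k$, a node $o_i$ pointing to the elements whose $k$th coordinate is $i$;
- for each $j\le k/2$, a node $b_j$ pointing to the elements whose $j$th coordinate is $1$, and to $\lceil2Z^{3/2}\rceil$ private leaves;
- $k/2$ decoys, each pointing to $\lceil2\beta Z^2/k+Z^{3/2}\rceil$ private leaves.

For large $K$, exact greedy selects all the $b_j$ and then all the decoys. At $\lambda=0.4$, its value is $(0.6(2-\beta)+0.4(1-\beta)^2+o(1))Z^2$. The $o_i$ achieve $(1.6+o(1))Z^2$. For large $k$ the ratio is below $0.562$, while $\rho(\varphi_{0.4})>0.573$.

We now describe an algorithm that does attain $\rho$. Define the weight function
$$y(X)=\frac1{e-1}\int_0^1e^{t(1-X)}\,dt\qquad(0\le X\le1).$$
Extend it linearly to $y(1+\eta)=0$, and by zero thereafter. It is nonincreasing and $(1/\eta)$-Lipschitz, with $y(0)=1$. For $0\le X\le1$,
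$$(1-X)y(X)=1-c(X)/a,\qquad Xy(X)\le c(X).\tag{6}$$
The identity follows by integration. The inequality is Chebyshev's integral inequality for the oppositely ordered functions $e^t$ and $e^{-tX}$. For $X\ge1$, the linear extension gives
$$(1-X)y(X)\ge-\eta,\qquad Xy(X)\le y(1)\le a.\tag{7}$$

Put $h=\eta^2$, $k'=\lfloor(1-5\eta)k\rfloor$ and $L=k'/h$. The algorithm maintains a set $A$ of fixed seeds and $L$ *slots*, each empty or holding a node. Let $x_v$ be $h$ times the number of slots holding $v$.

The *load* $X(T)$ of a set $T$ is $\sum_{v\in T}x_v$ if $T$ avoids $A$, and $\infty$ otherwise. We use the convention $\infty\cdot0=0$. Define $z(X)=Xy(X-h)$ for positive loads, and $z(0)=0$. Since $\min\{X,2\}\le3c(X)$ and $z$ vanishes for $X>2$, the Lipschitz bound gives
$$z(X)\le Xy(X)+3\eta\,c(X)\le2c(X).\tag{8}$$

**Algorithm 1: One seed set for all convex responses**

1. Run Generate Samples, and keep the RR sets whose searches were completed.
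2. Set $A=B$. Repeat $b$ times: add to $A$ a node lying in the most kept sets, and discard those sets.
3. Start with empty slots. With sums over the remaining sets, maintain
$$\mathrm{gain}(v)=\sum_{T\ni v}y(X(T)),\qquad\mathrm{gap}(x)=k'\max_v\mathrm{gain}(v)-\sum_Tz(X(T)).$$
4. Repeat $L/\eta^2$ times: empty a uniformly random slot, and then fill it with a node of maximum gain, provided that gain is positive.
5. Among the states at the start of an iteration, select the $x$ with the smallest gap.
6. Form $R$ by including each $v$ independently with probability $c(x_v)$. Return $A\cup R$ if it has at most $k$ nodes, and $\emptyset$ otherwise.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, and let $1/\eta=\lceil C/\min\{\epsilon^2,\delta\}\rceil$ for a sufficiently large absolute constant $C$. If $k\ge\eta^{-5}$, Algorithm 1 runs in expected time $O(\eta^{-16}(m+n)\log^2n)$. With probability at least $1-\delta$, its output $S$ satisfies*
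$$\sigma_\varphi(S)\ge(\rho(\varphi)-\epsilon)\,\mathrm{OPT}_\varphi\qquad\text{for all convex responses }\varphi.$$
*If $k<\eta^{-5}$, a seed set with the same guarantee can be found in time $n^{O(k)}\mathrm{poly}(1/\eta)$.*

The proof uses three lemmas. Write
$$\xi=\min\{X,1\},\qquad q=c(\xi)/a\in[0,1].$$
The first lemma says that a shortage of load on the exposures of any competing seed set is compensated on the other exposures.

**Lemma 3.** *With probability $1-O(\eta)$, the pair $(A,x)$ selected in Step 5 satisfies $\sigma_{\mathtt{Att}}(v\mid A)\le4\eta^4M$ for every node $v$, and*
$$\langle\mathbf 1_O\,(1-q)\rangle\le\langle(1-\mathbf 1_O)\,\xi y(\xi)\rangle+O(\eta)M\qquad\text{for all }|O|\le k.\tag{9}$$

*Proof.* Every set $A$ with $|A|\le2b\le4\eta k$ and every slot vector $x$ give $\mathbb E|A\cup R|\le k$. By (2),
$$\langle c(X)\rangle=\mathbb E\,\sigma_{\mathtt{Att}}(A\cup R)\le2M.\tag{10}$$
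Apply Lemma 2 to the functions $\mathbf 1_O$, $c(X)$, $z(X)$ and $\mathbf 1_Oy(X)$, over all such $A$ and $x$ and all $|O|\le k$. There are $n^{O(k/\eta^2)}$ of them, and (8) and (10) give the required bounds. Assume that its conclusion holds.

Greedy gains in Step 2 are nonincreasing. After scaling by $W/N$, every remaining empirical gain is therefore at most $2M/b\le2\eta^4M$. Applying the sampling bound to $A$ and to $A\cup\{v\}$ proves the first assertion.

For the second, give a remaining set of load $jh$ the potential $h\sum_{i=0}^{j-1}y(ih)$. Let $\Psi$ be the total potential, and let $\Psi^*$ be its maximum over slot vectors. A set contributes at most $\min\{X,2\}\le3c(X)$, so $(W/N)\Psi^*=O(M)$.

Emptying a random slot lowers the load of a set with probability $X/k'$, at a cost of $hy(X-h)$. The expected loss of potential is thus $\sum_Tz(X(T))/L$. Emptying a slot cannot decrease any gain. The insertion therefore adds at least $h\max_v\mathrm{gain}(v)$, evaluated before the iteration. In total, the expected increase of $\Psi$ is at least $\mathrm{gap}(x)/L$.

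It follows that the expected number of iterations before $\mathrm{gap}(x)\le\eta\Psi^*$ first holds is at most $L/\eta$. By Markov's inequality, the selected state has this property with probability at least $1-\eta$.

Aborted and discarded samples have infinite load, so they contribute nothing to sums of $y$ or $z$. Hence, for every $|O|\le k$,
$$\frac{k'}k\sum_{j\le N}\mathbf 1_O(T^j)\,y(X(T^j))\le k'\max_v\mathrm{gain}(v)\le\sum_{j\le N}z(X(T^j))+\eta\Psi^*.$$
Use the sampling bound, $k'/k\ge1-6\eta$, (8) and (10). They give
$$\langle\mathbf 1_Oy(X)\rangle\le\langle Xy(X)\rangle+O(\eta)M.$$
Subtract $\langle\mathbf 1_OXy(X)\rangle$ from both sides. By (7), replacing $X$ with $\xi$ then costs at most $\eta M$. Finally, $(1-\xi)y(\xi)=1-q$ by (6). ∎

**Lemma 4.** *If (9) holds, then every convex response with $s_\varphi<\infty$ satisfies*
$$\mathbb E_R\,\sigma_\varphi(A\cup R)\ge\rho(\varphi)\,\mathrm{OPT}_\varphi-O(\eta)\varphi(1)M.$$

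*Proof.* Let $O$ be optimal for $\varphi$. Fix $g$ and a node $v$. Let $I_v$ be the set of exposures of $v$ that $O$ triggers, and put $r_v=|I_v|$. Let $I'_v$ be the set of its other exposures.

Mark each $i\in I_v$ independently with probability $q_i=q(T_i)$, and let $J_v$ count the marks. Then retain each mark independently with probability $a$. The number retained has law $\mathrm{Bin}(J_v,a)$. It is also a sum of independent Bernoulli variables with means $c(\xi_i)$.

The set $A\cup R$ triggers exposure $i$ with probability $c(X(T_i))\ge c(\xi_i)$. Each triggered exposure in $I'_v$ adds at least $\varphi(1)$ to the response. Lemma 1 and (6) therefore give
$$\mathbb E_R\,\varphi(\mathtt{Att}_v(A\cup R))\ge\mathbb E\,\varphi(\mathrm{Bin}(J_v,a))+\varphi(1)\sum_{i\in I'_v}\xi_iy(\xi_i).$$
Sum over $v$, average over $g$, and apply (9). The left side of (9) equals $\mathbb E\sum_v(r_v-J_v)$, so
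$$\mathbb E_R\,\sigma_\varphi(A\cup R)\ge\mathbb E\sum_v\Big[\varphi(\mathrm{Bin}(J_v,a))+\varphi(1)(r_v-J_v)\Big]-O(\eta)\varphi(1)M.$$
For $0\le j\le r$, the two terms of (1) show that
$$\mathbb E\,\varphi(\mathrm{Bin}(j,a))+\varphi(1)(r-j)\ge\rho(\varphi)\big(\varphi(j)+s_\varphi(r-j)\big)\ge\rho(\varphi)\varphi(r).$$
Since $\mathbb E\sum_v\varphi(r_v)=\mathrm{OPT}_\varphi$, the lemma follows. ∎

It remains to show that one draw of $R$ works for all responses.

**Lemma 5.** *Suppose that $\sigma_{\mathtt{Att}}(v\mid A)\le4\eta^4M$ for all $v$. With probability $1-O(\eta)$, the set $S=A\cup R$ has at most $k$ nodes and satisfies*
$$H_\theta(S)\ge\mathbb E_RH_\theta(A\cup R)-2\eta M\qquad\text{for all }\theta\ge0.$$

*Proof.* We have $|A|\le4\eta k$, $\mathbb E|R|\le(1-5\eta)k$ and $\operatorname{Var}|R|\le k$. By Chebyshev's inequality, $|S|>k$ has probability at most $1/(\eta^2k)\le\eta$.

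For $v\in S\setminus A$, put $d_v=\sigma_{\mathtt{Att}}(v\mid S\setminus\{v\})$. Submodularity gives $d_v\le4\eta^4M$ and $\sum_vd_v\le\sigma_{\mathtt{Att}}(S)$. By Efron–Stein, (3) and (10),
$$\operatorname{Var}H_\theta(S)\le\mathbb E\sum_{v\in S\setminus A}d_v^2\le8\eta^4M^2.$$

The means $\mu_\theta=\mathbb EH_\theta(S)$ are nonincreasing, with $\mu_0\le2M$ and $\mu_n=0$. For each integer $1\le i\le\mu_0/(\eta M)$, let $\theta_i$ be the largest $\theta$ with $\mu_\theta\ge i\eta M$. There are at most $2/\eta$ such indices. By Chebyshev's inequality, with probability at least $1-16\eta$ they all satisfy $H_{\theta_i}(S)\ge(i-1)\eta M$.

Now take any $\theta$, and let $i=\lfloor\mu_\theta/(\eta M)\rfloor$. If $i=0$, there is nothing to prove. Otherwise $\theta\le\theta_i$, and
$$H_\theta(S)\ge H_{\theta_i}(S)\ge(i-1)\eta M\ge\mu_\theta-2\eta M.\qquad∎$$

*Proof of Theorem 3.* Suppose first that $k\ge\eta^{-5}$. The conclusions of Lemmas 3 and 5 hold together with probability $1-O(\eta)\ge1-\delta$. This event does not depend on $\varphi$.

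Responses with $\rho(\varphi)\le\epsilon$ need no argument. Every other convex response has $s_\varphi\le\varphi(1)/\epsilon$, so (4) gives $s_\varphi M\le\mathrm{OPT}_\varphi/\epsilon$. Combine the inequalities of Lemma 5 with the coefficients $\gamma_\theta$, and apply Lemma 4. We get
$$\sigma_\varphi(S)\ge\rho(\varphi)\mathrm{OPT}_\varphi-O(\eta)s_\varphi M\ge(\rho(\varphi)-\epsilon)\mathrm{OPT}_\varphi.$$

For the running time, the stored sets have total size at most $\Gamma$. With incidence lists and a heap, Steps 1 to 3 take time $O(\Gamma\log n)$. Step 4 involves two kinds of updates.

- Inserting or removing a node changes the loads of the sets containing it. A node is inserted only when its gain is positive, so it never holds more than $2/h$ slots. It is removed with probability at most $2/(hL)$ per iteration, hence $O(\eta^{-4})$ times in expectation. Its insertions exceed its removals by at most $2/h$.
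- A set changes the gains of its members only when its load moves within $[0,1+\eta]$. At such a load, its members hold at most $2/h$ slots. The same count gives $O(\eta^{-4})$ such moves in expectation.

Step 4 therefore takes expected time $O(\eta^{-4}\Gamma\log n)$. The best state can be recovered from a log of the moves.

If $k<\eta^{-5}$, estimate $\sigma_{\mathtt{Att}}$ within $\epsilon/2$ for every feasible set by simulation, and return the best one. Total attitude is at most $m+n$, so polynomially many simulations suffice. The result has $\sigma_{\mathtt{Att}}(S)\ge(1-\epsilon)M$. By (4), $\sigma_\varphi(S)\ge(1-\epsilon)(\varphi(1)/s_\varphi)\mathrm{OPT}_\varphi$, which implies the guarantee. ∎

## VI. From Responses to Actionable Attitude

**Definition 3** ([11]). The actionable attitude of $S$ is $\sigma_{\mathtt{Act}}(S)=\sigma_{\mathtt{Att}}(S)-\sigma(S)=H_1(S)$.

**Problem 2.** Given $G$ and $k$, maximize $\sigma_{\mathtt{Act}}(S)$ over $|S|\le k$. We denote the optimum by $\mathrm{OPT}_{\mathtt{Act}}$.

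By Corollary 1, a guarantee with a constant ratio needs an additive term. Theorems 12 and 13 of [11] assert that $\sigma_{\mathtt{Act}}(v\mid S)\ge\sigma_{\mathtt{Act}}(v\mid S')-\Delta$ whenever $S\subseteq S'$ and $v\notin S'$. Theorem 14 there deduces that greedy achieves $(1-1/e)\mathrm{OPT}_{\mathtt{Act}}-(k-1)\Delta$.

**Theorem 4.** *Both assertions fail on networks of total degree at most $3$, with all edge probabilities $1$ and $k=2$.*

*Proof.* Take directed paths $u_1\to\dots\to u_t$ and $v_1\to\dots\to v_t$. For each $i$, add a node to which $u_i$ and $v_i$ both point. Add a separate directed cycle of length two.

A single seed outside the cycle reaches a tree, so its actionable attitude is $0$. However, $\sigma_{\mathtt{Act}}(\{u_1,v_1\})=t$. The marginal gain of $v_1$ thus rises from $0$ to $t$. Greedy selects the two nodes of the cycle and obtains $2$. Both assertions fail for large $t$. ∎

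The argument in [11] uses the bound $|E'|\ge|V'|-1$ for an induced subgraph that need not be connected. A different algorithm cannot restore the claim.

**Theorem 5.**

1. *For all constants $\alpha>0$ and $C\ge0$, it is NP-hard to achieve $\alpha\,\mathrm{OPT}_{\mathtt{Act}}-Ck$, even when all indegrees and outdegrees are at most $2$.*
2. *For every $0\le\beta<1/e$ there is an $\epsilon>0$ such that it is NP-hard to achieve $(1-1/e-\epsilon)\mathrm{OPT}_{\mathtt{Act}}-\beta n$.*

*Proof.* For the first part, apply Theorem 2 with $r=2$ and $u<\alpha$. The two cases have optimum at least $un'$ and at most $(u^2+\gamma)n'$. All indegrees are at most $2$.

Replace the outgoing edges of each node by a path of relay nodes hanging from it, with each relay pointing to one former out-neighbor. All outdegrees are now at most $2$. When only original nodes are seeded, their attitudes are unchanged.

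A relay contributes to actionable attitude only if it is seeded, and then it contributes at most $1$. Moving such a seed to the node that owns the relay lowers no original node's attitude. The optimum therefore increases by at most $k\le\gamma n'$. For small $\gamma$ we have $\alpha u-C\gamma>u^2+2\gamma$, so the stated guarantee would distinguish the cases.

For the second part, take $u=1$. The two cases have optimum at least $(r-1)n'$ and at most $(a(r-1)-1/e+e^{-r}+\gamma)n'$. Choose $r$ with $e^{-r}<1/e-\beta$, and then take $\epsilon$ and $\gamma$ small. ∎

Algorithm 1 meets the second bound without modification.

**Theorem 6.** *Let $\eta$ be as in Theorem 3, and let $k\ge\eta^{-5}$. On the same event of probability at least $1-\delta$, the output of Algorithm 1 also satisfies*
$$\sigma_{\mathtt{Act}}(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}_{\mathtt{Act}}-(1/e+\epsilon)\,n.$$

*Proof.* For $\xi\in[0,1]$, put
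$$w(\xi)=c(\xi)-a\xi y(\xi)=a(1-y(\xi)),$$
where the second equality follows from (6). The function $w$ is concave because $y$ is convex on $[0,1]$. By (6), $w(\xi)\ge c(\xi)/e$. Since $ay(\xi)=\int_0^1e^{-1+t(1-\xi)}dt\le e^{-\xi}$, we also have $w(\xi)\ge a-e^{-\xi}$.

We claim that any numbers $\xi_i\in[0,1]$ with sum $s$ satisfy
$$\sum_iw(\xi_i)\ge a-e^{-s}.\tag{11}$$
By concavity, moving mass from the other entries to the largest one does not increase the left side. We may thus assume $\xi_1=\min\{s,1\}$. If $s\le1$, the bound $w(s)\ge a-e^{-s}$ proves the claim. Otherwise $w(\xi_1)\ge a-1/e$, and the other terms sum to at least
$$\frac1e\sum_{i>1}c(\xi_i)\ge\frac{c(s-1)}e=\frac1e-e^{-s}.$$
This proves (11).

Let $O$ maximize $\sigma_{\mathtt{Act}}$. Fix $g$ and $v$, and define $I_v,I'_v,r_v$ as in Lemma 4. Let $s$ be the sum of $\xi_i$ over all exposures of $v$. Lemma 1 gives
$$\mathbb E_R(\mathtt{Att}_v(A\cup R)-1)^+\ge\sum_ic(\xi_i)-1+e^{-s}.$$
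Add
$$K_v=a\sum_{i\in I_v}(1-q_i)-a\sum_{i\in I'_v}\xi_iy(\xi_i)$$
to both sides. The right side becomes
$$ar_v+\sum_{i\in I'_v}w(\xi_i)-1+e^{-s}.$$
If $r_v\ge1$, this is at least $ar_v-1=a(r_v-1)-1/e$. If $r_v=0$, it is at least $a-1=-1/e$ by (11). In both cases it is at least $a(r_v-1)^+-1/e$.

By (9), $\mathbb E_g\sum_vK_v\le O(\eta)M$. Summing over $v$ and averaging over $g$ gives
$$\mathbb E_R\,\sigma_{\mathtt{Act}}(A\cup R)\ge a\,\mathrm{OPT}_{\mathtt{Act}}-n/e-O(\eta)M.$$
Lemma 5 with $\theta=1$ transfers this bound to $S$. Finally, $M\le\mathrm{OPT}_{\mathtt{Act}}+n$. ∎

For $k<\eta^{-5}$, a separate exhaustive search on $\sigma_{\mathtt{Act}}$ gives the bound of Theorem 6, although its output may differ from the set in Theorem 3.

## VII. Conclusion

The $(1-1/e-\epsilon)$ guarantee for total attitude is one member of a family of optimal guarantees, indexed by convex responses, and a single seed set attains them all. At budgets above a constant, this set can be found in nearly linear time, and it also attains the optimal additive constant for actionable attitude. We have not optimized the dependence on accuracy or evaluated the algorithm experimentally. It remains open whether the simultaneous guarantee can be obtained at every budget in time polynomial in $n$ and $1/\epsilon$.
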